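\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.8cm}
\newcommand\R{\mathbb{R}}
\newcommand\Ex{\mathbb{E}}
\newcommand\gf{\varphi}
\newcommand\eps{\varepsilon}
\newcommand\cE{\mathcal{E}}
\newcommand\cM{\mathcal{M}}
\newcommand\cP{\mathcal{P}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cF{\mathcal{F}}
\newcommand\mb{\mathbf{B}}
\newcommand\Alg{\mathsf{A}}
\DeclareMathOperator{\dist}{dist}

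\title{On the price of exact smoothing for weakly smooth\\ composite functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how smooth a computable exact envelope of a composite function $f+g$ on $\R^n$ can be when $f$ is nonconvex and has a $\nu$-H\"older gradient. We (i) construct, for convex $g$, an exact envelope whose gradient is globally $\nu$-H\"older with constant $O(n^{\theta})$, $\theta=\frac{\nu(1-\nu)}{2(1+\nu)}$, and which is evaluated with a dimension-free number of first-order queries; (ii) prove that $n^\theta$ is optimal, up to a logarithm, among all exact envelopes computable with polynomially many queries; and (iii) show that, for every $\nu<1$, an exact envelope whose gradient has any dimension-free modulus of continuity needs exponentially many queries, even for constant accuracy. The same barrier applies to every dimension-free H\"older exponent above $\nu$ for the envelope itself, provided it lies below a high-order forward-backward envelope (HiFBE). In this sense, the H\"older exponent that Kabgani and Ahookhosh established for HiFBE is the best possible for any efficient construction.
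\end{abstract}

\section{Introduction}

An envelope is meant to turn a nonsmooth problem into a smooth one while keeping its solutions. We consider
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ \gf(x):=f(x)+g(x),\qquad \|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^\nu\quad\forall x,y\in\R^n,
\end{equation}
where $\nu\in(0,1]$, $f$ may be nonconvex, and $g$ is proper and lower semicontinuous (lsc). The H\"older constant has been normalized to one by rescaling $\gf$, and we always write $p:=1+\nu$.

For $\nu=1$ and convex $g$, this goal has been reached. The \textit{Moreau envelope} \cite{Moreau} of $\gf$ with parameter $1/2$ has a Lipschitz gradient, with a constant independent of $n$, and evaluating it is a well-conditioned convex problem. The \textit{forward-backward envelope} \cite{PB,STP,TSP} replaces this inner problem by one proximal step, and it is continuously differentiable when $f\in\mathcal C^2$.

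Subquadratic losses such as $\|Ax-b\|_p^p$, and differences of such losses, lead to $\nu<1$. Kabgani and Ahookhosh approach this regime through the \textit{high-order Moreau envelope} \cite{KAhome} and the \textit{high-order forward-backward envelope} (HiFBE) \cite{KAmm,KA},
\begin{equation}\label{eq:hifbe}
\gf^p_\gamma(x):=\inf_{y\in\R^n}\Big\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac1{p\gamma}\|y-x\|^p\Big\};
\end{equation}
see \cite{KAtensor} for the extension to higher-order Taylor models. They prove in \cite[Section~3]{KA} that HiFBE is $\nu$-H\"older on bounded sets. In \cite[Section~4]{KA}, they show that it is differentiable near a $p$-calm point at which $g$ is prox-regular, provided $f\in\mathcal C^2$. If $\nabla^2f$ is $\mu$-H\"older, they obtain a local H\"older gradient with exponent $\min\{\mu,\nu^2/2\}$.

The second-order assumption fails for subquadratic losses where a residual vanishes, and it cannot simply be dropped. For $n=1$ and $g=0$, one has $\gf_\gamma^p=f-\frac\nu p\gamma^{1/\nu}|f'|^{p/\nu}$. With $f(x)=x+\frac1{2p}|x|^p$ and $\nu<1$, this function has no H\"older exponent above $\nu$ at the origin. One may hope that a different formula, or an inner loop as in the case $\nu=1$, repairs the defect. This leads to the following question.
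\begin{quote}
\textit{Does \eqref{eq:prob} have an exact envelope that is as smooth as $f$ and can be evaluated efficiently?}
\end{quote}

The closest lower bound is due to Kornowski and Shamir \cite{KS}. They show that efficient approximate smoothing of a black-box Lipschitz function loses a factor of about $\sqrt n$, assuming a form of translation invariance and a bounded query radius. Deterministic smoothing of such functions is studied in \cite{JKLSZ,Kor}. In those works, the nonsmoothness is hidden inside the oracle. In \eqref{eq:prob}, the unknown term already has the desired smoothness and the nonsmooth term is known completely. For convex $g$, approximate smoothing is then immediate, since one may smooth $g$ alone. The obstruction studied here comes from exactness.

\subsection{Contribution}

Let
\[
\theta:=\frac{\nu(1-\nu)}{2(1+\nu)}.
\]
Our results are the following.
\begin{description}
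\item[(i) A weakly smooth exact envelope.] We introduce the \textit{high-order secant envelope} (HiSE), which lies between two HiFBEs. For convex $g$, it has the same stationary points and local minimizers as $\gf$, and its gradient is globally $\nu$-H\"older with constant $O(n^\theta)$. For prox-regular $g$, it has a $\nu$-H\"older gradient near $p$-calm points. No second derivative of $f$ is assumed (Theorem~\ref{th:hise}). For convex $g$, its value and gradient are estimated from a dimension-free number of first-order queries (Theorem~\ref{th:eval}).

\item[(ii) The optimal dependence on the dimension.] Every exact envelope that can be evaluated to accuracy $1/n$ with $N$ queries has a weak smoothness constant of order at least $(n/\log(nN))^\theta$ (Theorem~\ref{th:sharp}). Hence, HiSE is optimal up to a logarithm. A variant of HiSE has a dimension-free constant, so the obstruction is purely computational.

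\item[(iii) No dimension-free smoothing for $\nu<1$.] Asking for less smoothness does not help. Any dimension-free modulus of continuity of the gradient forces $e^{cn}$ queries. For envelopes lying below a HiFBE, so does any dimension-free H\"older exponent $\beta>\nu$ of the envelope itself (Theorem~\ref{th:barrier}), whereas HiFBE attains $\beta=\nu$ with one query. For moduli of power type, the result also holds for $\ell_1$-regularization (Corollary~\ref{cor:l1}).
\end{description}
The lower bounds allow randomization, derivatives of all orders, and queries at any distance. They use one explicit convex function $g$ and impose no invariance on the envelope.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the oracle model. Section~\ref{sec:hise} constructs HiSE and establishes its smoothness and its cost. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} offers closing remarks.

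\section{Preliminaries and notation}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $[\,\cdot\,]_\alpha$ for the $\alpha$-H\"older seminorm, $P_V$ for the orthogonal projection onto a subspace $V$, and $\partial$ for the limiting subdifferential. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and may change from line to line. We often use the descent inequality
\[
|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac1p[\nabla F]_\nu\|y-x\|^p.
\]

\begin{definition}[Exact envelope and modulus of smoothness]
A function $E:\R^n\to\R$ is an \textit{exact envelope} of $\gf$ if $\inf\gf\le E\le\gf$. Its \textit{upper modulus of smoothness} is
\[
\Omega_E(t):=\sup\Big\{\tfrac12\big(E(x+z)+E(x-z)\big)-E(x)\ \Big|\ x\in\R^n,\ \|z\|\le t\Big\}.
\]
\end{definition}

Both notions are deliberately weak, which strengthens the lower bounds. Moreau envelopes of every order are exact, and so is HiFBE for $\gamma<1$. If $\nabla E$ has a nondecreasing modulus of continuity $\omega$, then $\Omega_E(t)\le t\omega(t)$. The bound $\Omega_E(t)\le Kt^p$ follows from $[\nabla E]_\nu\le K$, and also from the one-sided high-order descent lemma of \cite{KAmm} with constant $K$. Finally, $\Omega_E(t)\le[E]_\beta t^\beta$.

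\begin{definition}[Computability]
Let $\cF$ be a class of $\mathcal C^\infty$ functions and let $g$ be fixed. A \textit{scheme} is a family $(E_f)_{f\in\cF}$ in which $E_f$ is an exact envelope of $f+g$. It is \textit{$(N,\eps)$-computable}, $N\ge1$, if a measurable randomized algorithm, given $x$, makes at most $N$ adaptive queries and returns a number $\Alg(f,x)$ such that
\[
\Ex|\Alg(f,x)-E_f(x)|\le\eps,\qquad\forall f\in\cF,\ x\in\R^n.
\]
A query returns the value and all derivatives of $f$ at one point. All operations involving only $g$ are free.
\end{definition}

The next two notions are the local hypotheses of \cite{KA}.

\begin{definition}[Calmness and prox-regularity \cite{KAhome,PR}]
A point $\bar x$ with $\gf(\bar x)<\infty$ is \textit{$p$-calm} with constant $M>0$ if $\gf(y)+M\|y-\bar x\|^p>\gf(\bar x)$ for all $y\ne\bar x$. The function $g$ is \textit{prox-regular} at $\bar x$ for $\bar v\in\partial g(\bar x)$ with constant $\rho$ if
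\[
g(y')\ge g(y)+\langle v,y'-y\rangle-\tfrac\rho2\|y'-y\|^2
\]
whenever $v\in\partial g(y)$ and $(y,y',v,g(y))$ is close enough to $(\bar x,\bar x,\bar v,g(\bar x))$.
\end{definition}

We need two classical results.

\begin{fact}[Wells' extension theorem \cite{Wells}]\label{fact:wells}
Let $X\subseteq\R^n$ be closed and $M>0$. Suppose that $a:X\to\R$ and $v:X\to\R^n$ satisfy, for all $x,y\in X$,
\[
a(y)\le a(x)+\tfrac12\langle v(x)+v(y),y-x\rangle+\tfrac M4\|y-x\|^2-\tfrac1{4M}\|v(y)-v(x)\|^2.
\]
Then there is a differentiable $F:\R^n\to\R$ with $[\nabla F]_1\le M$ and $(F,\nabla F)=(a,v)$ on $X$.
\end{fact}

\begin{fact}[Spherical caps {\cite[Lemma~2.2]{Ball}}]\label{fact:cap}
If $a$ is uniform on the unit sphere of $\R^m$ and $\|z\|\le1$, then $\mathbb P(|\langle a,z\rangle|\ge t)\le2\exp(-mt^2/2)$ for every $t>0$.
\end{fact}

Fix an even $\mathcal C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\mb$ be the closed unit ball of $\R^k$. For $\psi\in\mathcal C^\infty(\R^k)$, set
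\[
\|\psi\|_\infty:=\sup_{\mb}|\psi|,\qquad\|\psi\|_*:=\sup_{\mb}|\psi|+\sup_{\mb}\|\nabla\psi\|+[\nabla\psi|_{\mb}]_\nu.
\]

\begin{lemma}[Cutoff near a subspace]\label{lem:cut}
Let $w\in\mathcal C^\infty(\R^k)$ vanish on a subspace $V$, and let $\|\nabla w\|,\|\nabla^2w\|\le a$ on $\mb$. For $0<h\le1$, put $w_h:=w\,\chi(\dist(\cdot,V)/h)$. Then
\[
\|w_h\|_\infty\le ah,\qquad\|w_h\|_*\le Cah^{-\nu}.
\]
If $\nabla w$ also vanishes on $V$, then $\|w_h\|_*\le Cah^{1-\nu}$.
\end{lemma}
\begin{proof}
The derivatives of order $j\le2$ of the cutoff are bounded by $Ch^{-j}$, and $|w|\le ah$ on its support in $\mb$. Hence, $\|\nabla w_h\|\le Ca$ and $\|\nabla^2w_h\|\le Ca/h$ on $\mb$. It remains to use $\min\{1,t/h\}\le(t/h)^\nu$. In the second case, $|w|\le ah^2$ and $\|\nabla w\|\le ah$ on that support, so each bound gains a factor $h$.
\end{proof}

\section{High-order secant envelope}\label{sec:hise}

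In this section, we replace the linear term of \eqref{eq:hifbe} by a secant of a regularization of $f$. As in Whitney's extension operator \cite{Whitney}, the regularization radius is proportional to a distance, which here is the step length. This is what preserves exactness. Gaussian regularization itself is standard \cite{NS,SDG}, and with a fixed radius it has been combined with the Moreau envelope in \cite{PK}.

\begin{assumption}[Assumptions on $f$ and $g$]\label{ass}
We have $\nu\in(0,1]$ and $[\nabla f]_\nu\le1$, the function $g$ is proper and lsc, and $\inf\gf>-\infty$.
\end{assumption}

This assumption is in force throughout the section. Put $t_i:=\exp(i)$. We call $(f^i)_{i\in\mathbb Z}\subset\mathcal C^\infty(\R^n)$ a \textit{regularizing sequence with parameter} $H\ge1$ if
\[
\sup_{\R^n}\|\nabla f^i-\nabla f\|\le13\,t_i^\nu,\qquad[\nabla f^i]_\nu\le13,\qquad[\nabla f^i]_1\le13\,Ht_i^{\nu-1}.
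\]

\begin{lemma}[Regularizing sequences]\label{lem:reg}
\begin{enumerate}
\item If $\zeta$ is a standard Gaussian vector, then $f^i(x):=\Ex f(x+t_i\zeta/\sqrt n)$ is a regularizing sequence with $H=n^{(1-\nu)/2}$.
\item There is a regularizing sequence with $H=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first two bounds follow from $\Ex\|\zeta\|^\nu\le n^{\nu/2}$ and averaging. Put $\sigma=t_i/\sqrt n$. For a unit vector $e$, write $\zeta=\zeta_1e+\zeta'$ with $\zeta'\perp e$. Gaussian integration by parts and the independence of $\zeta_1$ and $\zeta'$ give
\[
\nabla^2f^i(x)e=\sigma^{-1}\Ex\big[\zeta_1\big(\nabla f(x+\sigma\zeta)-\nabla f(x+\sigma\zeta')\big)\big].
\]
Its norm is at most $\sigma^{\nu-1}\Ex|\zeta_1|^p\le Ht_i^{\nu-1}$.

(b) Let $t=t_i$, $\mu=t^{\nu-1}$, and let $X$ be a maximal $t$-separated subset of $\R^n$. For $x,y\in X$, we have $\|\nabla f(y)-\nabla f(x)\|\le\mu\|y-x\|$, and the first-order Taylor remainder is at most $\mu\|y-x\|^2$ in absolute value. Since $1+\frac1{20}\le\frac54$, Fact~\ref{fact:wells} applies to $(f,\nabla f)|_X$ with $M=5\mu$. Every point is within distance $t$ of $X$, so the extension satisfies $\|\nabla F-\nabla f\|\le6t^\nu$. Treating distances below and above $t$ separately gives $[\nabla F]_\nu\le13$. Mollifying $F$ at radius $t$ keeps both seminorm bounds and changes $\nabla F$ by at most $5t^\nu$.
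\end{proof}

Fix a smooth $\vartheta\ge0$ supported in $(-1,1)$ with $\sum_i\vartheta(\cdot-i)=1$. For $t>0$, define
\[
F(x,t):=\sum_i\vartheta(\log t-i)f^i(x),\qquad G_j(x,t):=(t\partial_t)^j\nabla_xF(x,t)=\sum_i\vartheta^{(j)}(\log t-i)\nabla f^i(x).
\]
At most two terms of each sum are nonzero, and $\sum_i\vartheta^{(j)}(\cdot-i)=0$ for $j\ge1$. Therefore,
\begin{gather}
\|G_0(x,t)-\nabla f(x)\|+\|G_1(x,t)\|+\|G_2(x,t)\|\le Ct^\nu,\label{eq:G1}\\
\|G_j(x,t)-G_j(x',t)\|\le C\min\{\|x-x'\|^\nu,\ Ht^{\nu-1}\|x-x'\|\},\qquad j=0,1.\label{eq:G2}
\end{gather}

\begin{definition}[High-order secant envelope]
Let $\Lambda:=H^{\nu/p}$ and $K>0$. Set $S(x,0):=0$ and, for $d\ne0$,
\[
S(x,d):=\Lambda\big(F(x+d/\Lambda,t)-F(x,t)\big),\qquad t:=\Lambda^{1/\nu}\|d\|.
\]
With $\cM(x,d):=f(x)+S(x,d)+\frac Kp\|d\|^p$, the \textit{high-order secant envelope} (HiSE) is
\begin{equation}\label{eq:hise}
\cE_K(x):=\inf_{d\in\R^n}\{\cM(x,d)+g(x+d)\}.
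\end{equation}
\end{definition}

The Gaussian sequence gives $\Lambda=n^\theta$, and the sequence of Lemma~\ref{lem:reg}(b) gives $\Lambda=1$. The secant is shorter than the step and the regularization radius is longer. These scales are chosen so that
\begin{equation}\label{eq:scales}
t^\nu=\Lambda\|d\|^\nu,\qquad Ht^{\nu-1}=\Lambda^2\|d\|^{\nu-1}.
\end{equation}

\subsection{Exactness and weak smoothness}

We first show that, unlike $\langle\nabla f(x),d\rangle$, the secant is weakly smooth in both variables.

\begin{lemma}[Estimates for the secant]\label{lem:S}
The function $S$ is $\mathcal C^1$, and the following statements hold, with $d\neq0$ in {\rm(b)} and {\rm(c)}:
\begin{enumerate}
\item $|S(x,d)-\langle\nabla f(x),d\rangle|\le C\Lambda\|d\|^p$ and $\|\nabla_dS(x,d)-\nabla f(x)\|+\|\nabla_xS(x,d)\|\le C\Lambda\|d\|^\nu$;
\item $\|\nabla^2_{dd}S(x,d)\|\le C\Lambda\|d\|^{\nu-1}$;
\item $\|\nabla_dS(x,d)-\nabla_dS(x',d)\|\le C\min\{\|x-x'\|^\nu,\ \Lambda^2\|d\|^{\nu-1}\|x-x'\|\}$;
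\item $\|\nabla_xS(x,d)-\nabla_xS(x',d')\|\le C\Lambda\|x-x'\|^\nu+C\Lambda^{1-\nu}\|d-d'\|^\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d\ne0$, let $d^\dagger:=d/\|d\|^2=\nabla_d\log t$, and let $S_j$ be defined as $S$ with $(t\partial_t)^jF$ in place of $F$. Then $S_0=S$ and
\begin{equation}\label{eq:Sj}
S_j=\int_0^1\langle G_j(x+\sigma d/\Lambda,t),d\rangle\,d\sigma,\qquad\nabla_dS_j=G_j(x+d/\Lambda,t)+S_{j+1}d^\dagger.
\end{equation}
Moreover, $\nabla_xS=X(x,d,t)$, where
\[
X(x,d,\tau):=\Lambda\big(G_0(x+d/\Lambda,\tau)-G_0(x,\tau)\big).
\]
Assertions (a) and (c) follow from these formulas and \eqref{eq:G1}, \eqref{eq:G2}, \eqref{eq:scales}. By (a), the partial derivatives also exist at $d=0$ and are continuous there. Differentiating once more gives
\[
\nabla^2_{dd}S=\Lambda^{-1}\nabla_xG_0+G_1d^{\dagger\top}+d^\dagger G_1^\top+S_2\,d^\dagger d^{\dagger\top}+S_1\nabla d^\dagger.
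\]
Its norm is at most $C(\Lambda^{-1}Ht^{\nu-1}+t^\nu/\|d\|)$, which proves (b).

For (d), inequality \eqref{eq:G2} shows that $X(\cdot,\cdot,\tau)$ satisfies the claimed bound for each fixed $\tau$, and that $\|X\|+\|\tau\partial_\tau X\|\le C\Lambda^{1-\nu}\|d\|^\nu$. This settles the case $d'=0$. If $0<\|d'\|\le\|d\|$, changing $\tau$ from $\Lambda^{1/\nu}\|d\|$ to $\Lambda^{1/\nu}\|d'\|$ at the point $(x',d')$ costs at most
\[
C\Lambda^{1-\nu}\|d'\|^\nu\log\frac{\|d\|}{\|d'\|}\le C\Lambda^{1-\nu}\big(\|d\|^\nu-\|d'\|^\nu\big)\le C\Lambda^{1-\nu}\|d-d'\|^\nu.\qedhere
\]
\end{proof}

In the rest of this section, $\gamma:=1/K$. For convex $g$, we denote by $R(x)$ the \textit{forward-backward residual}, that is, the distance from $x$ to the unique minimizer in \eqref{eq:hifbe}.

\begin{theorem}[Exactness and weak smoothness of HiSE]\label{th:hise}
There is $A\ge4$, depending only on $\nu$, such that the following statements hold for every $K\ge A\Lambda$.
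\begin{enumerate}
\item We have $\gf^p_{2\gamma}\le\cE_K\le\gf^p_{\gamma/2}$. The function $\cE_K$ is an exact envelope with the same global minimizers as $\gf$, and $\Omega_{\cE_K}(t)\le CKt^p$.
\item If $g$ is convex, then $\cE_K$ is differentiable on $\R^n$, and
\[
[\nabla\cE_K]_\nu\le CK,\qquad\tfrac14KR(x)^\nu\le\|\nabla\cE_K(x)\|\le3KR(x)^\nu.
\]
The functions $\cE_K$ and $\gf$ have the same stationary points and the same local minimizers.
\item Let $\bar x$ be $p$-calm with constant $M$, and let $g$ be prox-regular at $\bar x$ for $-\nabla f(\bar x)$ with constant $\rho$. If also $K\ge16\max\{pM,\rho/\nu\}$, then $\cE_K$ is differentiable on a ball around $\bar x$, and its gradient is $\nu$-H\"older there with constant $CK$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put
\[
P:=\nabla_d\cM,\qquad W:=\nabla_x\cM-\nabla_d\cM=\nabla f+\nabla_xS-P.
\]
The Hessian of $\frac1p\|d\|^p$ has eigenvalues between $\nu\|d\|^{\nu-1}$ and $\|d\|^{\nu-1}$. For large $A$, Lemma~\ref{lem:S}(b) therefore places the eigenvalues of $\nabla^2_{dd}\cM$ between $\frac\nu2K\|d\|^{\nu-1}$ and $2K\|d\|^{\nu-1}$. Let $D:=\max\{\|d\|,\|d'\|\}>0$. The mean of $\|\cdot\|^{\nu-1}$ over the segment $[d,d']$ lies between $D^{\nu-1}$ and $\frac2\nu D^{\nu-1}$. Integrating, we obtain, with $\mu:=KD^{\nu-1}$,
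\begin{equation}\label{eq:mono}
\begin{aligned}
\langle P(x,d)-P(x,d'),d-d'\rangle&\ge\tfrac\nu2\mu\|d-d'\|^2,\\
\|P(x,d)-P(x,d')\|&\le C\mu\|d-d'\|\le CK\|d-d'\|^\nu.
\end{aligned}
\end{equation}
Together with Lemma~\ref{lem:S}(c) and (d), this yields $[W]_\nu\le CK$.

(a) For large $A$, we have $|S-\langle\nabla f(x),d\rangle|\le\frac K{2p}\|d\|^p$. This gives the two-sided comparison with HiFBE. Since $K\ge4$, it also gives
\begin{equation}\label{eq:major}
\cM(x,d)+g(x+d)\ge\gf(x+d)+\frac K{4p}\|d\|^p.
\end{equation}
Hence, the infimum in \eqref{eq:hise} is attained. Exactness and the equality of the sets of minimizers follow from \eqref{eq:major} and the choice $d=0$. If $d$ is a minimizer at $x$, then testing \eqref{eq:hise} at $x'$ with the step $x+d-x'$ shows that
\begin{equation}\label{eq:upper}
\cE_K(x')\le\cE_K(x)+\langle W(x,d),x'-x\rangle+CK\|x'-x\|^p.
\end{equation}
This proves the bound on $\Omega_{\cE_K}$.

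\textit{Smoothness in {\rm(b)} and {\rm(c)}.} Let $d$ and $d'$ be minimizers at $x$ and $x'$, and put $\delta_x=x-x'$ and $\delta_d=d-d'$. Optimality gives $-P(x,d)\in\partial g(x+d)$, and likewise at $x'$. We claim that
\begin{equation}\label{eq:hypo}
\langle P(x,d)-P(x',d'),\delta_x+\delta_d\rangle\le\rho\|\delta_x+\delta_d\|^2,\qquad\rho\le\tfrac\nu{16}\mu,
\end{equation}
where we may assume $D>0$, the case $d=d'=0$ being trivial below. For convex $g$, this holds with $\rho=0$. In case (c), calmness and \eqref{eq:major} give, for $y=x+d$,
\[
\gf(\bar x)-2M\|x-\bar x\|^p+2M\|d\|^p\le\gf(y)+\tfrac K{4p}\|d\|^p\le\cM(x,\bar x-x)+g(\bar x).
\]
The right-hand side tends to $\gf(\bar x)$ as $x\to\bar x$. Thus, $d\to0$, $g(y)\to g(\bar x)$, and $P(x,d)\to\nabla f(\bar x)$, uniformly over the minimizers. For $x,x'$ in a small ball around $\bar x$, we may therefore add the two prox-regularity inequalities. There we also have $D\le1$, so $\mu\ge K$, and \eqref{eq:hypo} follows.

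By symmetry, assume $\|d\|=D$. Set $b:=P(x,d)-P(x',d)$ and $q:=P(x',d)-P(x',d')$. If $\|\delta_d\|\ge\|\delta_x\|$, then \eqref{eq:mono} and \eqref{eq:hypo} give
\[
\tfrac\nu2\mu\|\delta_d\|^2\le\langle q,\delta_d\rangle\le C\mu\|\delta_d\|\|\delta_x\|+2\|b\|\|\delta_d\|+\tfrac\nu4\mu\|\delta_d\|^2.
\]
In all cases, therefore,
\[
\|\delta_d\|\le C\big(\|\delta_x\|+\|b\|/\mu\big).
\]
We use this estimate twice. The second bound of Lemma~\ref{lem:S}(c) gives $\|b\|/\mu\le C\Lambda\|\delta_x\|$. Hence, the minimizer $d=d(x)$ is unique and $\|\delta_d\|\le C\Lambda\|\delta_x\|$. By Lemma~\ref{lem:S}(d),
\[
\|\nabla_xS(x,d)-\nabla_xS(x',d')\|\le C\Lambda\|\delta_x\|^\nu.
\]
The first bound of Lemma~\ref{lem:S}(c), combined with $\|\delta_d\|\le2D$, gives
\[
\|b\|+\|q\|\le\|b\|+C\mu\|\delta_d\|\le C\|b\|+C\mu\min\{D,\|\delta_x\|\}\le CK\|\delta_x\|^\nu.
\]
Thus, $x\mapsto W(x,d(x))$ is $\nu$-H\"older with constant $CK$. Applying \eqref{eq:upper} to $(x,x')$ and to $(x',x)$ identifies this map as $\nabla\cE_K$.

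\textit{Remaining claims in {\rm(b)}.} For large $A$, Lemma~\ref{lem:S}(a) gives
\[
\big\|\nabla\cE_K(x)+K\|d\|^{\nu-1}d\big\|\le\tfrac12K\|d\|^\nu.
\]
Let $x+d_0$ be the minimizer in \eqref{eq:hifbe}, and now let $D=\max\{\|d\|,\|d_0\|\}$. If $D>0$, the monotonicity of $\partial g$ and \eqref{eq:mono} yield
\[
\tfrac\nu2KD^{\nu-1}\|d-d_0\|^2\le\langle\nabla f(x)-\nabla_dS(x,d_0),d-d_0\rangle\le C\Lambda D^\nu\|d-d_0\|.
\]
For large $A$, this gives $\|d-d_0\|\le D/2$, and hence
\begin{equation}\label{eq:dR}
\tfrac12R(x)\le\|d(x)\|\le2R(x).
\end{equation}
The gradient bounds follow. The stationary points coincide because $R(x)=0$ if and only if $-\nabla f(x)\in\partial g(x)$. At such a point, $d(x)=0$ and $\cE_K(x)=\gf(x)$. The inequalities $\gf(x'+d(x'))\le\cE_K(x')\le\gf(x')$ and the continuity of $d(\cdot)$ then show that the local minimizers coincide.
\end{proof}

\subsection{Evaluation by first-order queries}

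For convex $g$, problem \eqref{eq:hise} is convex by \eqref{eq:mono}. With the Gaussian sequence, it can be solved by a stochastic proximal gradient method; cf.~\cite{DSST}.

\begin{theorem}[Evaluation of HiSE]\label{th:eval}
Let $g$ be convex, let HiSE be built from the Gaussian sequence, and let $K\ge An^\theta$. For every $x$ and every integer $T\ge1$, a randomized algorithm using at most $12T+1$ evaluations of $(f,\nabla f)$ returns $\widehat E$ and $\widehat W$ with
\[
\Ex|\widehat E-\cE_K(x)|\le CKR(x)^pT^{-1/2},\qquad\Ex\|\widehat W-\nabla\cE_K(x)\|\le CKR(x)^\nu T^{-\nu/4}.
\]
\end{theorem}
\begin{proof}
One query at $x$ determines $R=R(x)$. If $R=0$, return $(\gf(x),0)$. Otherwise, by \eqref{eq:dR}, we may restrict $d$ to the ball $\|d\|\le2R$. Set
\[
\widetilde\cM(d):=\cM(x,d)-f(x)-\langle\nabla f(x),d\rangle.
\]
Let $\widetilde g(d):=g(x+d)+\langle\nabla f(x),d\rangle$ on the ball and $\widetilde g:=+\infty$ outside it.

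For $d\ne0$ in the ball, draw a standard Gaussian $\zeta$ and an independent uniform $\sigma\in[0,1]$. Put $z=x+\sigma d/\Lambda$ and
\[
\widehat G_j(y):=\sum_i\vartheta^{(j)}(\log t-i)\big(\nabla f(y+t_i\zeta/\sqrt n)-\nabla f(x)\big).
\]
By \eqref{eq:Sj}, the quantities
\[
\langle\widehat G_0(z),d\rangle,\qquad\widehat G_0(x+d/\Lambda)+\langle\widehat G_1(z),d\rangle d^\dagger,\qquad\Lambda\big(\widehat G_0(x+d/\Lambda)-\widehat G_0(x)\big)
\]
are unbiased estimators of $S-\langle\nabla f(x),d\rangle$, $\nabla_dS-\nabla f(x)$, and $\nabla_xS$, all of which vanish at $d=0$. Together, they cost at most six queries. By \eqref{eq:scales}, their root mean squares are at most $CKR^p$, $CKR^\nu$, and $CKR^\nu$. In particular, $\nabla\widetilde\cM$ has an unbiased estimator with root mean square at most $B:=CKR^\nu$, and $\widetilde\cM$ is $B$-Lipschitz on the ball.

Let $\widehat P_l$ be this estimator at $d_l$. Start from $d_1=0$, set $\alpha=R/(B\sqrt T)$, and iterate
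\[
d_{l+1}:=\operatorname*{arg\,min}_d\Big\{\langle\widehat P_l,d\rangle+\widetilde g(d)+\frac1{2\alpha}\|d-d_l\|^2\Big\},\qquad l=1,\dots,T.
\]
Write $\Psi=\widetilde\cM+\widetilde g$ and $d^*=d(x)$. We have
\[
\widetilde\cM(d_{l+1})-\widetilde\cM(d^*)\le\langle\nabla\widetilde\cM(d_l),d_l-d^*\rangle+B\|d_{l+1}-d_l\|.
\]
Combining this with the optimality of $d_{l+1}$ and Young's inequality gives
\[
\Ex\Psi(d_{l+1})-\Psi(d^*)\le\frac{\Ex\|d_l-d^*\|^2-\Ex\|d_{l+1}-d^*\|^2}{2\alpha}+\frac\alpha2\Ex(B+\|\widehat P_l\|)^2.
\]
Hence, the average $\bar d$ of $d_2,\dots,d_{T+1}$ satisfies $\Ex\Psi(\bar d)-\Psi(d^*)\le4BR/\sqrt T$. By \eqref{eq:mono}, $\Psi$ is strongly convex with modulus $cKR^{\nu-1}$, so $\Ex\|\bar d-d^*\|^2\le CR^2/\sqrt T$. Finally, estimate $f(x)+\Psi(\bar d)$ and $W(x,\bar d)$ with $T$ fresh samples. The claims follow from $\cE_K(x)=f(x)+\Psi(d^*)$ and $[W]_\nu\le CK$.
\end{proof}

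\section{Lower bounds for computable envelopes}\label{sec:lower}

Throughout this section, $\nu\in(0,1)$ and $n\ge2$. Let $m=\lfloor n/2\rfloor$ and write $x=(u,s)\in\R^m\times\R^{n-m}$. Our test problems are
\[
\cF_n:=\{f\in\mathcal C^\infty(\R^n)\mid[\nabla f]_\nu\le1,\ f\text{ is supported in a ball of radius }1\},\qquad g(u,s):=\kappa\|u\|,
\]
where $\kappa\in(0,1]$ depends only on $\nu$ and is fixed in the proof of Lemma~\ref{lem:red}. Every $f\in\cF_n$ satisfies $|f|\le1$ and $\|\nabla f\|\le1$. Unless stated otherwise, schemes refer to these problems.

We first reduce a computable scheme to a functional on functions of a few variables. This gives the optimal dependence on $n$. We then prove a rigidity property of such functionals, which excludes every dimension-free modulus.

\subsection{Reduction to a functional on profiles}

Let $e_0,\dots,e_{k-1}$ be the standard basis of $\R^k$, with coordinates $\xi_0,\dots,\xi_{k-1}$. The set of \textit{profiles} is
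\[
\cP:=\{\psi\in\mathcal C^\infty(\R^k)\mid\|\psi\|_*<5\}.
\]
It is convex, and it is stable under composition with orthogonal maps and orthogonal projections. For $0<b\le1$, it contains the linear function $\psi_b:=-b\xi_0+\sqrt{4-b^2}\,\xi_1$, for which $\|\psi_b\|_*=4$.

The next lemma uses random embeddings as in \cite{CDHS} and thin random slabs as in \cite{KS}. Its main assertion is (c), which converts smoothness in $x$ into stability with respect to $f$.

\begin{lemma}[Reduction]\label{lem:red}
Let $k\ge3$, $m\ge2k$, and $0<r\le\frac14$. Suppose that a scheme is $(N,\eps)$-computable, with $\eps>0$, and that $\Omega_{E_f}\le\Omega$ on $(0,1]$ for all $f\in\cF_n$. Then there is a functional $\Phi:\cP\to[-2,2]$ with the following properties, where $0<h\le\frac18$ and
\[
\eta(h):=C\big(\eps+kN\exp(-mh^2/(4k))\big).
\]
\begin{enumerate}
\item $\Phi(\psi\circ Q)=\Phi(\psi)$ for every orthogonal $Q$ with $Qe_0=e_0$.
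\item If $V$ is a subspace containing $e_0$ and $\psi=\psi\circ P_V$ on $\{\dist(\cdot,V)<h\}$, then $|\Phi(\psi)-\Phi(\psi\circ P_V)|\le\eta(h)$.
\item If $\|\psi-\psi'\|_\infty\le h^p$, then $|\Phi(\psi)-\Phi(\psi')|\le\Omega(2h)+\eta(h)$.
\item $\Phi(\psi_b)\le-\frac12\kappa br+\Omega(r)+\eps$. If $E_f\le\gf^p_\gamma$ for all $f$, then $\Omega(r)$ may be replaced by $r^p/\gamma$.
\item $\Phi(-b\xi_0)\ge-\eps$.
\end{enumerate}
Assertions {\rm(a)--(d)} hold for every $g\ge0$ such that $g(u,s)\le\kappa\|u\|$ whenever $s\ge0$ componentwise.
\end{lemma}
\begin{proof}
Let $U$ be a uniformly distributed $m\times k$ matrix with orthonormal columns. Independently, let $\bar s$ be uniform on $[1,1+\sqrt n/\eps]^{n-m}$. Define
\[
f_{\psi,U,\bar s}(u,s):=\kappa\,\chi(4\|s-\bar s\|^2)\,\chi(2\|u\|)\,\psi(U^\top u),\qquad u_0:=rUe_0.
\]
This function is supported in $\{\|u\|\le\frac12,\ \|s-\bar s\|\le\frac12\}$. By the product rule, its gradient has H\"older seminorm at most $C\kappa$. Thus, it belongs to $\cF_n$ if $\kappa$ is small. We run the algorithm only at points with $\|u\|\le\frac14$ and $s\ge0$, where exactness gives $|E_f|\le2$. We may therefore truncate its output to $[-2,2]$ without increasing the error. Set
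\[
\Phi(\psi):=\Ex\,\Alg\big(f_{\psi,U,\bar s},(u_0,\bar s)\big),
\]
where the expectation includes the random seed. We repeatedly use the following observation: if two functions agree near every query of a run on one of them, then the two runs with the same seed and input coincide.

(a) We have $f_{\psi\circ Q,U,\bar s}=f_{\psi,UQ^\top,\bar s}$. The matrix $UQ^\top$ has the same law as $U$, and $UQ^\top e_0=Ue_0$.

(b) The run for the profile $\psi\circ P_V$ depends on $U$ only through $U|_V$. Condition on $U|_V$, $\bar s$, and the seed. For each unit vector $e\perp V$, the vector $Ue$ is then uniform on the sphere of $(UV)^\perp$, a space of dimension at least $m/2$. Apply Fact~\ref{fact:cap} with threshold $h/\sqrt k$ to an orthonormal basis of $V^\perp$. Except with probability $2kN\exp(-mh^2/(4k))$, every query with $\|u\|\le1$ satisfies $\dist(U^\top u,V)<h$. The two functions agree near these queries and vanish near all the others.

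(c) Let $a$ be an independent uniform unit vector in $\R^{n-m}$. Put $\bar s_0=\bar s$, $\bar s_\pm=\bar s\pm2ha$, and $\sigma=\langle a,s-\bar s\rangle/h$. With $f_0=f_{\psi',U,\bar s}$ and $f_\pm=f_{\psi,U,\bar s_\pm}$, define
\[
f^\sharp:=f_0+\chi(\sigma-2)(f_+-f_0)+\chi(\sigma+2)(f_--f_0).
\]
We first check that $f^\sharp\in\cF_n$. On the slab $|\sigma|\le4$, we have $\big|\|s-\bar s_\pm\|^2-\|s-\bar s\|^2\big|\le20h^2$, so $|f_\pm-f_0|\le C\kappa h^p$ there. Since $[\nabla(f_\pm-f_0)]_\nu\le C\kappa$, the descent inequality over a step of length $h$ gives $\|\nabla(f_\pm-f_0)\|\le C\kappa h^\nu$ on $|\sigma|\le3$. On this slab, the two correction terms therefore have gradients bounded by $C\kappa h^\nu$. Over a distance $\delta\le h$, these gradients vary by at most
\[
C\kappa(\delta^\nu+h^{\nu-1}\delta+h^{p-2}\delta)\le C\kappa\delta^\nu.
\]
They vanish for $|\sigma|\ge3$. Hence, $[\nabla f^\sharp]_\nu\le C\kappa$, and we fix $\kappa$ so that $C\kappa\le1$. The support lies in $\{\|u\|\le\frac12,\ \|s-\bar s\|\le\frac12+2h\}$, which is contained in a unit ball.

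For $i\in\{0,+,-\}$, we have $f^\sharp=f_i$ where $|\langle a,s-\bar s_i\rangle|<h/2$, and both functions vanish where $\|s-\bar s_i\|>1$. By the size of the cube, the law of $(U,\bar s_i,a)$ is within total variation distance $\eps$ of the product law of $(U,\bar s,a)$. Under the product law, the run on $f_i$ at $x_i:=(u_0,\bar s_i)$ is independent of $a$. By Fact~\ref{fact:cap}, the runs on $f_i$ and $f^\sharp$ at $x_i$ therefore coincide except with probability $\eps+2N\exp(-mh^2/8)$. Consequently, $\Ex\Alg(f^\sharp,x_0)$ and $\Ex\Alg(f^\sharp,x_\pm)$ are within $C(\eps+N\exp(-mh^2/8))$ of $\Phi(\psi')$ and $\Phi(\psi)$, respectively. Since
\[
\tfrac12\big(E_{f^\sharp}(x_+)+E_{f^\sharp}(x_-)\big)-E_{f^\sharp}(x_0)\le\Omega(2h),
\]
we obtain $\Phi(\psi)-\Phi(\psi')\le\Omega(2h)+\eta(h)$. Exchanging the two profiles proves (c).

(d) Put $v=U\nabla\psi_b$, so that $\|v\|=2$ and $\langle v,Ue_0\rangle=-b$. The function $f=f_{\psi_b,U,\bar s}$ depends only on $(v,\bar s)$, and $f(u,\bar s)=\kappa\langle v,u\rangle$ for $\|u\|\le\frac14$. Write $u_0=\bar u+z$, where $\bar u=-brv/4$, $z\perp v$, and $\|z\|\le r$. Then
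\[
E_f(\bar u,\bar s)\le\gf(\bar u,\bar s)\le\kappa(\langle v,\bar u\rangle+\|\bar u\|)=-\tfrac12\kappa br.
\]
The pairs $(v,z)$ and $(v,-z)$ have the same law. Averaging the outputs at $(\bar u\pm z,\bar s)$ gives the first claim. For the second, take $x=(u_0,\bar s)$ and $y=(\bar u,\bar s)$ in \eqref{eq:hifbe}.

(e) For this profile, $|f(u,s)|\le\kappa\|u\|$. Hence, $\gf\ge0$ and $E_f\ge0$.
\end{proof}

\subsection{Optimal dependence on the dimension}

By (d) and (e), the functional $\Phi$ must react to the slope of a profile orthogonal to $e_0$. By (a)--(c), it reacts only slightly when a small slope is added in a new direction. Comparing the two gives the sharp exponent.

\begin{theorem}[The price of weak smoothness]\label{th:sharp}
\begin{enumerate}
\item Let $K\ge1$. If an $(N,1/n)$-computable scheme satisfies $\Omega_{E_f}(t)\le Kt^p$ for all $f\in\cF_n$ and $t\le1$, then
\[
K\ge c\left(\frac n{\log(nN)}\right)^{\theta}.
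\]
In particular, this holds if $[\nabla E_f]_\nu\le K$ for all $f\in\cF_n$.
\item There is a scheme with $[\nabla E_f]_\nu\le Cn^\theta$ that is $(C\eps^{-2},\eps)$-computable for every $\eps\in(0,1]$.
\item If computability is not required, there is a scheme with $[\nabla E_f]_\nu\le C$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $h=(12\log(nN)/m)^{1/2}$. If $h>\frac18$, the claim follows from $K\ge1$. Otherwise, $m\ge6$, and we apply Lemma~\ref{lem:red} with $k=3$ and $r=(\kappa/(4K))^{1/\nu}$. Here, $\eta(h)\le C/n\le Ch^p$.

Choose an integer $T\le Ch^{-2\nu}$ such that $\delta:=\sqrt{3/T}\le c_1h^\nu$, where $c_1$ is a small constant. For $0\le i\le T$, let $\psi^i=-\xi_0+\delta\sqrt i\,\xi_1$. For $i<T$, put
\[
\psi'=\psi^i+\delta\xi_2,\qquad\psi''=\psi'-\delta\xi_2\,\chi(\xi_2/(2h)).
\]
We have $\|\psi'\|_*\le4$. For small $c_1$, Lemma~\ref{lem:cut} gives $\psi''\in\cP$ and $\|\psi''-\psi'\|_\infty\le h^p$. The profile $\psi'$ is obtained from $\psi^{i+1}$ by a rotation fixing $e_0$, while $\psi''=\psi^i$ on $|\xi_2|\le h$. Lemma~\ref{lem:red}(a)--(c) therefore gives $|\Phi(\psi^{i+1})-\Phi(\psi^i)|\le CKh^p$. Since $\psi^T=\psi_1$, Assertions (d) and (e) of that lemma yield
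\[
\tfrac14\kappa r-\tfrac2n\le\Phi(\psi^0)-\Phi(\psi^T)\le CKh^{p-2\nu}=CKh^{1-\nu}.
\]
As $1/n\le Ch^{1-\nu}$, we get $K^{-1/\nu}\le CKh^{1-\nu}$. This means $K\ge ch^{-2\theta}$.

(b), (c) Use HiSE with $K=A\Lambda$ and the two sequences of Lemma~\ref{lem:reg}. Both $f$ and $g$ are $1$-Lipschitz, so the optimality condition in \eqref{eq:hifbe} gives $KR^\nu\le2$, and hence $KR^p\le2$. The claims follow from Theorems~\ref{th:hise} and~\ref{th:eval}.
\end{proof}

The exponent $\theta$ equals $1/12$ for $\nu=1/2$. Its largest value is $\frac32-\sqrt2<0.086$, attained at $\nu=\sqrt2-1$.

\subsection{Rigidity and dimension-free moduli}

Under the weaker bound $\Omega(t)\le Kt^\beta$, the preceding path of linear profiles has total cost of order $h^{\beta-2\nu}$. It says nothing for $\beta\le2\nu$. To reach the threshold $\beta=\nu$, we need nonlinear profiles in more variables.

The argument has two parts. Since $\nu<1$, a displacement of size $a$ may change a gradient by $a^\nu\gg a$. Along a chain of coordinates, a tiny tilt of the first one can thus be amplified into a much larger tilt of the last one. This forces $\Phi$ to ignore the far end of a long chain. We then show that ignoring one link of the chain forces $\Phi$ to ignore the preceding link as well.

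\begin{proposition}[Rigidity]\label{prop:rigid}
Let $0<\nu<1$ and $\beta>\nu$. There is $k=k(\nu,\beta)\ge3$ with the following property. Suppose that $\Phi:\cP\to\R$ satisfies
\begin{description}
\item[(R)] $\Phi(\psi\circ Q)=\Phi(\psi)$ for every orthogonal $Q$ with $Qe_0=e_0$;
\item[(I)] $\Phi(\psi)=\Phi(\psi\circ P_V)$ whenever the subspace $V$ contains $e_0$ and $\psi=\psi\circ P_V$ near $V$;
\item[(H)] $|\Phi(\psi)-\Phi(\psi')|\le L\|\psi-\psi'\|_\infty^{\beta/p}$ for some constant $L$.
\end{description}
Here, ``near $V$'' means on $\{\dist(\cdot,V)<\delta\}$ for some $\delta>0$. Then, for every profile $\psi$ that depends only on $\xi_0$ and $\xi_1$, the profiles $\psi$ and $\xi\mapsto\psi(\xi_0e_0)$ have the same value of $\Phi$.
\end{proposition}
\begin{proof}
Choose $\lambda\in(\nu,1)$ with $\lambda^2\beta>\nu$. Then choose $J\ge2$ with $\lambda^{1-J}\beta>3p$, and set $k=2J+1$.

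We first strengthen (I) to
\begin{equation}\label{eq:I}
e_0\in V\ \text{ and }\ \nabla\psi(V)\subseteq V\quad\Longrightarrow\quad\Phi(\psi)=\Phi(\psi\circ P_V).
\end{equation}
Indeed, $w=\psi-\psi\circ P_V$ vanishes on $V$ together with its gradient. Lemma~\ref{lem:cut} gives $\|w_h\|_*\to0$ as $h\to0$. Apply (I) to $\psi-w_h$ and pass to the limit using (H).

Let $V_j=\operatorname{span}\{e_0,\dots,e_j\}$ and $\pi_j=P_{V_j}$. Define
\[
\cZ_j:=\{\psi\in\cP\mid\psi=\psi\circ\pi_j,\ \text{and }\psi=\psi\circ\pi_{i+1}\text{ near }V_i\text{ for }0\le i\le j-2\}.
\]
These are versions of the robust zero-chains of \cite{CDHS}. Each $\cZ_j$ is the intersection of $\cP$ with a linear space. We have $\cZ_j\subseteq\cZ_{j+1}$, and $\psi\circ\pi_j\in\cZ_j$ whenever $\psi\in\cZ_{j+1}$. For $0\le j<J$, consider the statements
\begin{description}
\item[$(\mathrm A_j)$] two elements of $\cZ_{j+1}$ that agree near $V_j$ have the same value of $\Phi$;
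\item[$(\mathrm B_j)$] $\Phi(\psi)=\Phi(\psi\circ\pi_j)$ for every $\psi\in\cZ_{j+1}$.
\end{description}
The proposition is $(\mathrm B_0)$. We prove $(\mathrm A_{J-1})$ and the implications $(\mathrm A_j)\Rightarrow(\mathrm B_j)\Rightarrow(\mathrm A_{j-1})$.

Each statement compares two profiles. Let $w$ be their difference and let $\psi$ be any point of the segment joining them. It suffices to show that
\begin{equation}\label{eq:der}
\Phi(\psi+\epsilon w)-\Phi(\psi)=o(\epsilon)\qquad\text{as }\epsilon\to0,
\end{equation}
because $\Phi$ then has derivative zero at every point of the segment. Below, constants in $O(\cdot)$ may depend on $\psi$ and $w$.

\medskip\noindent\textit{Step 1: $(\mathrm A_{J-1})$ holds.}
Write $\xi=(y,z)$, with $y=(y_0,\dots,y_J)$ and $z=(z_1,\dots,z_J)$, and let $V=V_J=\{z=0\}$. Both $\psi\in\cZ_J$ and $w$ are functions of $y$. There is $\delta\in(0,1]$ such that
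\[
\partial_i\psi(y)=0\ \text{ if }\|(y_{i-1},\dots,y_J)\|\le\delta\quad(2\le i\le J),\qquad w(y)=0\ \text{ if }|y_J|\le\delta.
\]
For $0\le i\le J$, put $a_i=|\epsilon|^{\lambda^{i-J}/3}$. Then $a_i=a_{i-1}^\lambda$ and $a_0\le\dots\le a_J<1$. Let
\[
\ell(y,z):=(y_0,\ y_1+a_1z_1,\ \dots,\ y_J+a_Jz_J).
\]
Let $Q$ fix $e_0$ and reflect each $(y_i,z_i)$-plane across the line spanned by $(1,a_i)$. Then $Q^2=I$ and $\ell\circ Q=\ell$. In the $i$-th plane, $Q$ maps $(1,0)$ to $(1-a_i^2,2a_i)/(1+a_i^2)$. Hence,
\begin{equation}\label{eq:sep}
\|z\|\ge2a_i\|(y_i,\dots,y_J)\|\qquad\text{for }(y,z)\in QV\text{ and }1\le i\le J.
\end{equation}
For $1\le i\le J$, define
\[
\Theta_i:=a_iz_i\,\partial_i\psi(y)\,\chi\Big(\frac{\|z\|}{\delta a_{i-1}}\Big),\qquad\Theta:=\sum_{i=2}^J\Theta_i,\qquad\Xi:=\epsilon w(y)\,\chi\Big(\frac{\|z\|}{\delta a_J}\Big),
\]
and
\[
\Psi:=\psi\circ\ell-\Theta-\Theta\circ Q+\Xi,\qquad\text{so that}\qquad\Psi\circ Q=\psi\circ\ell-\Theta-\Theta\circ Q+\Xi\circ Q.
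\]
Lemma~\ref{lem:cut} gives $\|\Theta_i\|_*=O(a_{i-1}^{\lambda-\nu})\to0$. Also, $\|\Xi\|_*=O(|\epsilon|a_J^{-2})\to0$ and $\|\psi\circ\ell-\psi\|_*\to0$. Thus, $\Psi$, $\Psi\circ Q$, $\Psi-\Theta_1$, and $\Psi\circ Q-\Theta_1$ belong to $\cP$ for small $\epsilon$.

By \eqref{eq:sep} and the choice of $\delta$, the supports of $\Theta$ and $\Xi$ do not meet $QV$. Therefore, $\Theta\circ Q$ and $\Xi\circ Q$ vanish on $V$ together with their gradients. On $V$, the derivative of $\psi\circ\ell$ in $z_i$ is $a_i\partial_i\psi$, which is exactly that of $\Theta_1+\Theta$. It follows that $\Psi-\Theta_1$ and $\Psi\circ Q-\Theta_1$ have zero $z$-gradient on $V$. Their restrictions to $V$ are $\psi+\epsilon w$ and $\psi$, respectively. By \eqref{eq:I}, (R), and (H),
\[
|\Phi(\psi+\epsilon w)-\Phi(\psi)|=|\Phi(\Psi-\Theta_1)-\Phi(\Psi\circ Q-\Theta_1)|\le2L\|\Theta_1\|_\infty^{\beta/p}=O(a_1^{\beta/p}).
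\]
This is $o(\epsilon)$ by the choice of $J$.

\medskip\noindent\textit{Step 2: $(\mathrm A_j)$ implies $(\mathrm B_j)$.}
Here, $w$ vanishes on $\{\xi_{j+1}=0\}$. Put $h=|\epsilon|^{\lambda/\nu}$ and $\Psi:=\psi+\epsilon w\,\chi(\xi_{j+1}/h)$. Lemma~\ref{lem:cut} gives
\[
\|\Psi-\psi\|_*=O(|\epsilon|^{1-\lambda}),\qquad\|\Psi-\psi\|_\infty=O(|\epsilon|h)=O(|\epsilon|^{\lambda p/\nu}).
\]
The profile $\Psi$ depends only on $\xi_0,\dots,\xi_{j+1}$ and agrees with $\psi+\epsilon w$ near $V_j$. Thus, it belongs to $\cZ_{j+1}$. By $(\mathrm A_j)$ and (H),
\[
\Phi(\psi+\epsilon w)=\Phi(\Psi)=\Phi(\psi)+O(|\epsilon|^{\lambda\beta/\nu}),
\]
which gives \eqref{eq:der}.

\medskip\noindent\textit{Step 3: $(\mathrm B_j)$ implies $(\mathrm A_{j-1})$ for $j\ge1$.}
Now write $y=(\xi_0,\dots,\xi_{j-1})$, $t=\xi_j$, and $z=\xi_{j+1}$. We have $\psi\in\cZ_j$, and $w(y,t)$ vanishes for small $|t|$. Hence, $\widetilde w:=w/t$ is smooth. Put $a=|\epsilon|^\lambda$, $h=a^{\lambda/\nu}$, and $\ell=t+az$. Let $Q$ reflect the $(t,z)$-plane across the line spanned by $(1,a)$ and fix the other coordinates. Define
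\[
\Psi:=\psi(y,\ell)+\frac{\epsilon(1+a^2)}{2a}\,z\,\widetilde w(y,\ell),\qquad\Theta:=\big(\psi(y,\ell)-\psi(y,t)\big)\chi(z/h).
\]
Since $\epsilon/a\to0$, we have $\|\Psi-\psi\|_*\to0$. Lemma~\ref{lem:cut} gives $\|\Theta\|_*=O(a^{1-\lambda})$ and $\|\Theta\|_\infty=O(a^{\lambda p/\nu})$.

Near $V_{j-1}$, both $\Psi$ and $\Psi\circ Q$ equal $\psi(y,\ell)$, because $\ell\circ Q=\ell$. Thus, $\Psi-\Theta$ and $\Psi\circ Q-\Theta$ agree with $\psi$ near $V_{j-1}$, and they belong to $\cZ_{j+1}$ for small $\epsilon$. The $z$-coordinate of $Q(y,t,0)$ is $2at/(1+a^2)$. Hence, their restrictions to $V_j$ are $\psi$ and $\psi+\epsilon w$, respectively. By $(\mathrm B_j)$, (R), and (H),
\[
|\Phi(\psi+\epsilon w)-\Phi(\psi)|=|\Phi(\Psi\circ Q-\Theta)-\Phi(\Psi-\Theta)|\le2L\|\Theta\|_\infty^{\beta/p}=O(|\epsilon|^{\lambda^2\beta/\nu}).
\]
This is $o(\epsilon)$ by the choice of $\lambda$, and the proof is complete.
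\end{proof}

We can now prove the main impossibility result.

\begin{theorem}[No dimension-free smoothing]\label{th:barrier}
Let $0<\nu<1$. Fix one of the following requirements, with data independent of $n$, to be satisfied for all $f\in\cF_n$ and $t\in(0,1]$:
\begin{enumerate}
\item $\Omega_{E_f}(t)\le t\omega(t)$, where $\omega:(0,1]\to(0,\infty)$ is nondecreasing and $\omega(t)\to0$ as $t\downarrow0$;
\item $E_f\le\gf_\gamma^p$ and $\Omega_{E_f}(t)\le Kt^\beta$, where $K,\gamma>0$ and $\beta>\nu$.
\end{enumerate}
Then there are $\eps_0>0$ and $n_0$ such that, for $n\ge n_0$, no scheme meeting the requirement is $(\exp(\eps_0n),\eps_0)$-computable.
\end{theorem}
\begin{proof}
Otherwise, there are $n_i\to\infty$ and $\eps_i\to0$, and schemes in dimension $n_i$ that meet the requirement and are $(\exp(\eps_in_i),\eps_i)$-computable. In case (a), set $\beta=1$ and $K=\omega(1)$, so that $\Omega_{E_f}(t)\le Kt^\beta$ in both cases. Take $k$ from Proposition~\ref{prop:rigid} and fix $r\in(0,\frac14]$.

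For large $i$, Lemma~\ref{lem:red} provides functionals $\Phi_i$, whose error terms satisfy $\eta_i(h)\to0$ for each fixed $h$. Let $\Phi$ be a cluster point of $(\Phi_i)$ in the compact product space $[-2,2]^{\cP}$. It satisfies (R) and (I). It also satisfies (H): for $\|\psi-\psi'\|_\infty\le8^{-p}$ this follows from Lemma~\ref{lem:red}(c), and for larger distances from boundedness. Proposition~\ref{prop:rigid} gives
\begin{equation}\label{eq:blind}
\Phi(-b\xi_0)=\Phi(\psi_b),\qquad0<b\le1.
\end{equation}
Taking $b=1$ and using Lemma~\ref{lem:red}(d) and (e), we obtain $\kappa/2\le\omega(r)$ in case (a), and $\kappa/2\le r^\nu/\gamma$ in case (b). Both fail for small $r$.
\end{proof}

The rotational symmetry of $g$ is not essential, as the following version for sparse regularization shows.

\begin{corollary}[$\ell_1$-regularization]\label{cor:l1}
Let the nonsmooth term be $\kappa m^{-1/2}\|x\|_1$, and let the smooth term range over the functions $f-\kappa m^{-1/2}\sum_is_i$ with $f\in\cF_n$. Then Theorem~\ref{th:barrier} holds under requirement {\rm(b)}, and under requirement {\rm(a)} with $\omega(t)=Kt^\alpha$ for any $K,\alpha>0$.
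\end{corollary}
\begin{proof}
Move the known linear function to the nonsmooth term. This changes neither $\gf$, nor HiFBE, nor the information given by the oracle. The resulting function
\[
g(u,s)=\kappa m^{-1/2}\Big(\|u\|_1+\sum_i(|s_i|-s_i)\Big)
\]
is admissible for Lemma~\ref{lem:red}(a)--(d). The preceding proof therefore still gives \eqref{eq:blind} for each $r$, and only Assertion (e) must be replaced.

For the profile $-b\xi_0$, put $v=Ue_0$. Since $|f(u,s)|\le\kappa b\sum_i|v_i||u_i|$ and $f$ vanishes for $\|u\|>\frac12$,
\[
\inf\gf\ge-\Big(\sum_{i=1}^m\big(b|v_i|-m^{-1/2}\big)_+^2\Big)^{1/2}.
\]
For every integer $j\ge1$, the expectation of the sum is
\[
\Ex(b\sqrt m|v_1|-1)_+^2\le b^{2j}\,\Ex(\sqrt m\,v_1)^{2j}\le(2j-1)!!\,b^{2j}.
\]
Thus, \eqref{eq:blind} and Lemma~\ref{lem:red}(d) give
\[
\tfrac12\kappa br\le K'r^{1+\alpha}+\sqrt{(2j-1)!!}\;b^j,
\]
where $K'=K$ in case (a), and $(K',\alpha)=(1/\gamma,\nu)$ in case (b). This fails for $j>1+2/\alpha$, $r=b^{2/\alpha}$, and small $b$.
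\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{th:barrier}]
The threshold $\beta>\nu$ cannot be lowered. For $\gamma<1$, HiFBE is a $(1,0)$-computable scheme, and its optimal step has length at most $(2\gamma)^{1/\nu}$. Using the same step at $x$ and $x'$ gives
\[
|\gf^p_\gamma(x)-\gf^p_\gamma(x')|\le2\|x-x'\|+(2\gamma)^{1/\nu}\|x-x'\|^\nu,
\]
a dimension-free form of the H\"older estimate in \cite{KA}. Some condition such as $E_f\le\gf^p_\gamma$ is needed in (b), because $\gf$ is itself a Lipschitz exact envelope. Finally, the theorem is false for $\nu=1$, where $\theta=0$ and HiSE is dimension-free in both smoothness and cost.
\end{remark}

\begin{remark}[Gradient evaluation]
Computing only gradients does not avoid the lower bounds, provided $E_f\in\mathcal C^1$ and $E_f=\gf$ at stationary points. The proofs use the algorithm only at points $(u,s)$ with $\|u\|\le\frac14$. For any unit vector $e$, the gradient of $f\in\cF_n$ vanishes at one of $(0,s)$ and $(0,s+3e)$. That point is stationary, so $E_f$ is known there. Suppose that $\nabla E_f$ can be estimated with bias at most $\eps$ and second moment at most $B^2$. Sampling the segment from that point to $(u,s)$ at $\lceil B^2/\eps^2\rceil$ uniform points then gives $E_f(u,s)$ with mean error at most $8\eps$.
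\end{remark}

\section{Conclusion}\label{sec:concl}

The sum of a weakly smooth function and a convex function has an exact envelope that is as smooth as its smooth part, with a constant independent of the dimension. For $\nu<1$, no such envelope can be evaluated efficiently from a black box, and this remains true under any weaker dimension-free modulus of continuity of the gradient. With polynomially many queries, the optimal weak smoothness constant is $n^{\nu(1-\nu)/(2(1+\nu))}$ up to a logarithmic factor, and HiSE attains it.

Three questions are left open: the logarithmic gap in Theorem~\ref{th:sharp}, the optimal constant for deterministic algorithms, and whether structured losses such as differences of functions $\|Ax-b\|_p^p$, which are not black boxes, admit efficient dimension-free exact envelopes.

\end{document}
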